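# When Does a Test of Missing Completely at Random Justify Complete-Case Analysis? A *U*-statistics-based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of Missing Completely at Random (MCAR) are commonly used to justify complete-case analysis, although a failure to reject carries no guarantee. In this paper, the best guarantee that any test can give is determined in a nonparametric missing-at-random model. There is a fixed number of bounded variables, with arbitrary distribution and arbitrary missingness patterns. No complete column is needed, but complete rows have probability bounded away from zero. Suppose that the largest incomplete pattern shows $d$ variables, the mechanism is $\alpha$-Hölder with $0\le\alpha<d/4$, and the regressions associated with the target mean are $\beta$-Hölder. A test based on covariances is constructed whose acceptance certifies the complete-case mean to within a constant times
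$$n^{-1/2}+n^{-3(\alpha+\beta)/(4\alpha+2d)}.$$
For the mean of a variable missing in that pattern, no test followed by any estimator does better. Root-$n$ accuracy can thus be certified exactly when $\alpha+3\beta\ge d$, while without a test it requires $\alpha+\beta\ge d/2$. For a single incomplete pattern and $\alpha+3\beta>d$, an asymptotically honest interval attains the efficient length at MCAR laws with fully supported covariates.

## 1 Introduction

An analyst who tests MCAR usually wants to know whether the incomplete rows may be discarded. The tests of Little [17], Berrett and Samworth [6], Bordino and Berrett [7] and Aleksić [1, 2] are judged by their size and power. These say little about the analysis that follows, and a preliminary test can ruin its coverage [13].

Our starting point is the test of Aleksić [1]. It estimates $\theta=\mathbf E(X)\mathbf E(R)-\mathbf E(XR)$ by $U$-statistics, where $X$ is a complete variable and $R$ is a response indicator. As noted there, $\theta=0$ is weaker than MCAR. However, $-\theta/\mathbf E(R)$ is exactly the bias of the complete-case mean of $X$. Covariances might therefore show that a mechanism is harmless without showing that it is close to MCAR. We determine how far this is possible.

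For example, let an incomplete outcome have a Lipschitz regression on three complete variables, and let its missingness depend on them in any measurable way. No estimator of its mean has a worst-case exponent better than that of $n^{-1/3}$. Yet acceptance by our test certifies the ordinary complete-case mean to within $Cn^{-1/2}$. With four complete variables the best certifiable order is $n^{-3/8}$, so no MCAR test can justify the usual interval.

Equivalently, we study confidence intervals that are valid under missingness at random and short under MCAR, an adaptation problem in the sense of Cai and Low [8]. The threshold $\alpha+\beta\ge d/2$ for estimation is due to Robins et al. [21]. Armstrong and Kolesár [3] condition on the covariates and indicators, and find that $d/2$ derivatives are needed and that little adaptation is possible. Our guarantees are unconditional. Liu, Mukherjee and Robins [18] use $U$-statistics to detect a large bias, while we need to certify a small one. Ma et al. [19] study adaptive intervals under departures from MCAR that need not be at random.

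Several tools come from distribution testing. We use the heavy and light cells of [4, 9], the reweighting of [10], and a multiscale reduction as in [11, 22]. The exponent $3/2$ behind our rate is familiar from those works. Moment matching for means with discrete covariates appears in [23], and the effect of rough designs on pointwise estimation in [16]. To our knowledge, the certifiable rate and the threshold $\alpha+3\beta=d$ are new.

After the preliminaries below, Section 2 builds the test in steps. Section 3 treats efficiency under univariate nonresponse, and Section 4 proves optimality.

### 1.1 *U*-statistics

Let $\xi_1,\dots,\xi_n$ be IID random vectors with mean $\theta$ and $\mathbf E\,\xi_1\xi_1^T=M$. For a positive semidefinite matrix $W$, put
$$U=\frac1{n(n-1)}\sum_{i\ne i'}\xi_i^TW\xi_{i'}.\tag{1}$$
Then $\mathbf EU=\theta^TW\theta$, and Hoeffding's variance formula [15] gives
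$$\mathbf{Var}(U)\le\frac4n\,\theta^TWMW\theta+\frac2{n(n-1)}\operatorname{tr}(WMWM).\tag{2}$$

### 1.2 Framework for missing data and certification

Let $Z\in[0,1]^m$ have response pattern $R\in\{0,1\}^m$, and let $Z_r$ be the part of $Z$ observed under pattern $r$. We observe $n\ge6$ IID copies of $(R,Z_R)$. The pattern is either the complete one, denoted by $\mathbf 1$, or belongs to a given family $\mathcal S$ of $N$ incomplete patterns. Let $d\ge1$ be the largest number of variables shown by a pattern in $\mathcal S$. We may take all incomplete patterns, in which case $d=m-1$.

The data are *missing at random* (MAR) if $\mathbf P(R=r\mid Z)=g_r(Z_r)$ for every $r$. They are MCAR if each $g_r$ equals $\pi_r=\mathbf P(R=r)$ almost surely. The target is $\psi=\mathbf Ef(Z)$, where $|f|\le1$. The complete-case mean of $f$ is denoted by $\bar f$, and is zero if no row is complete.

Write $E_r=\mathbf E(\cdot\mid Z_r)$. The operator
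$$A=\pi_{\mathbf 1}\,\mathrm{Id}+\sum_{r\in\mathcal S}\pi_rE_r$$
satisfies $A\succeq\pi_{\mathbf 1}\mathrm{Id}$ on $L^2$ of the law of $Z$. For $\pi_{\mathbf 1}>0$, define the *pattern regressions*
$$b_r=E_rh,\qquad h=A^{-1}f.$$
These are the usual components of the efficient influence function under MCAR [5, 20]. If there is only one incomplete pattern, then $E_rA=E_r$, so $b_r$ is the ordinary regression $\mathbf E(f\mid Z_r)$.

For $s>0$, let $\|\varphi\|_s$ be the Hölder norm. It is the largest supremum norm of a derivative of order at most $s_0=\lceil s\rceil-1$, plus the largest $(s-s_0)$-Hölder constant of a derivative of order $s_0$. Put $\|\varphi\|_0=\|\varphi\|_\infty$.

Fix $\alpha\ge0$, $\beta>0$, $L\ge1$ and $0<\eta\le1/2$. The model $\mathcal P$ consists of all MAR laws such that $\pi_{\mathbf 1}\ge\eta$ and, for suitable versions,
$$\|g_r\|_\alpha\le L,\qquad\|b_r\|_\beta\le L\qquad\text{for all }r\in\mathcal S\text{ with }\pi_r>0.$$
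For $\alpha=0$ the mechanism is merely measurable. For comparison we also consider the submodel $\mathcal P_B$, where $Z$ has a density bounded by a constant $B\ge4$.

Fix $0<\gamma<1/3$. A radius $\rho$ is *certifiable* over a model if there are a test and an estimator $\hat\psi$ such that
$$\begin{aligned}\mathbf P(\text{reject})&\le\gamma\quad\text{for all MCAR laws in the model},\\ \mathbf P(\text{accept and }|\hat\psi-\psi|>\rho)&\le\gamma\quad\text{for all laws in the model}.\end{aligned}\tag{3}$$
Let $\rho_n$ be the infimum of certifiable radii. Let $\rho_n^0$ be the same infimum when the test must always accept.

*Remark 1.* Condition (3) can be met exactly when some interval has coverage $1-\gamma$ over the whole model and, under MCAR, length at most $2\rho$ with probability at least $1-\gamma$. Given a test, report $\hat\psi\pm\rho$ on acceptance and $[-1,1]$ otherwise. Given an interval, accept when its length is at most $2\rho$ and report its midpoint.

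Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters, and in Sections 2 and 3 they do not depend on $\gamma$ unless written as $C_\gamma$.

## 2 A certifying test

We first express the bias through observable covariances. We then bound these at one resolution, and finally combine all resolutions.

### 2.1 The bias as a sum of covariances

For $r\in\mathcal S$ and a function $\varphi$ of $Z_r$, define
$$\theta_r(\varphi)=\pi_{\mathbf 1}\mathbf E\big(\varphi\,1\{R=r\}\big)-\pi_r\mathbf E\big(\varphi\,1\{R=\mathbf 1\}\big).$$
This depends only on the observed law. It vanishes under MCAR, on constants, and when $\pi_r=0$. Under univariate nonresponse it is the parameter $\theta$ of [1], with $\varphi(X)$ in place of $X$.

Assume MAR, and put $b_{\mathbf 1}=h$. With sums running over $\mathcal S\cup\{\mathbf 1\}$, we have $f=\sum\pi_rb_r$ and $\sum g_r=1$. Since $g_r$ is a function of $Z_r$,
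$$\psi=\mathbf Eh=\sum\mathbf E(g_rh)=\sum\mathbf E(g_rb_r)=\sum\mathbf E\big(b_r1\{R=r\}\big).$$
On the other hand, $\mathbf E(f\mid R=\mathbf 1)=\sum\pi_r\mathbf E(b_r\mid R=\mathbf 1)$. On subtracting, the terms of the complete pattern cancel, and each other pattern contributes $-\theta_r(b_r)/\pi_{\mathbf 1}$.

The same covariances control the distance from MCAR. From now on sums run over $\mathcal S$, and $\|\cdot\|$ is the $L^2$ norm. Put
$$v_r=g_r-\pi_r,\qquad v=\sum v_r,\qquad V^2=\sum\|v_r\|^2.$$
Since $g_{\mathbf 1}=\pi_{\mathbf 1}-v$,
$$\theta_r(\varphi)=\langle\varphi,\ \pi_{\mathbf 1}v_r+\pi_rv\rangle,\qquad\text{so that}\qquad|\theta_r(\varphi)|\le C\|\varphi\|_\infty V.\tag{4}$$
Let $\epsilon=\eta/N$ and $\omega_r=1/(\pi_r+\epsilon)\in[1/2,N/\eta]$. Then $\omega_r\pi_r=1-\epsilon\omega_r$. If $\pi_{\mathbf 1}\ge\eta$, we obtain
$$\begin{aligned}\sum\omega_r\theta_r(g_r)&=\pi_{\mathbf 1}\sum\omega_r\|v_r\|^2+\|v\|^2-\epsilon\Big\langle\sum\omega_rv_r,v\Big\rangle\\&\ge\eta\sum\omega_r\|v_r\|^2-\frac{\epsilon^2}4\Big\|\sum\omega_rv_r\Big\|^2\ \ge\ \frac{3\eta}4\sum\omega_r\|v_r\|^2.\end{aligned}$$
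The last step uses the Cauchy–Schwarz inequality and $\epsilon^2\sum\omega_r\le\eta$. We have established the following.

**Theorem 1.** *For every MAR law with $\pi_{\mathbf 1}\ge\eta$,*
$$\mathbf E(f\mid R=\mathbf 1)-\psi=-\frac1{\pi_{\mathbf 1}}\sum_{r\in\mathcal S}\theta_r(b_r),\qquad V^2\le C\sum_{r\in\mathcal S}|\theta_r(g_r)|.$$

### 2.2 One pattern at one resolution

Fix an integer $\ell\ge\max(\alpha,\beta)$, a pattern $r\in\mathcal S$ and a level $j\ge0$. Partition the range of $Z_r$ into $k\le2^{jd}$ dyadic cubes of side $2^{-j}$. On each cube take the tensor-product Bernstein polynomials of degree $\ell$ in each variable, extended by zero. Collect them in a vector $\phi=(\phi_x)$. Its entries are nonnegative and sum to one, and at most $(\ell+1)^d$ belong to any cube. We wish to bound
$$S_{rj}=\sum_x|\theta_r(\phi_x)|.$$

Let $n'=\lfloor n/3\rfloor$. Among the first $n'$ rows, let $N_Q$ count those with $R\in\{r,\mathbf 1\}$ and $Z_r$ in the cube $Q$. Let $P_Q$ be the probability of this event. Give each $\phi_x$ on $Q$ the weight $w_x=1/(1+N_Q)$.

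Arrange the next $2n'$ rows into $n'$ disjoint pairs. For each pair $(i,i')$ form the observable vector
$$\xi=1\{R_i=r,\ R_{i'}=\mathbf 1\}\,\big(\phi(Z_{i,r})-\phi(Z_{i',r})\big).$$
Its mean is $(\theta_r(\phi_x))_x$. Let $U_{rj}$ be the statistic (1) computed from these vectors, with $W=\operatorname{diag}(w_x)$.

Put $p_x=\mathbf E(\phi_x1\{R\in\{r,\mathbf 1\}\})$. Jensen's inequality gives $\phi\phi^T\preceq\operatorname{diag}(\phi_x)$, so $M\preceq2\operatorname{diag}(p_x)$. Write
$$\Theta=\sum_xw_x\theta_r(\phi_x)^2,\qquad D^2=\sum_xw_x^2p_x^2.$$
Given the weights, $U_{rj}$ has mean $\Theta$. Since $w_xp_x\le D$, formula (2) bounds its variance by $C(D\Theta/n+D^2/n^2)$.

The purpose of the weights is to make $D$ small for every distribution. As $N_Q$ is binomial,
$$\mathbf E(1+N_Q)^{-2}\le2\,\mathbf E\frac1{(N_Q+1)(N_Q+2)}\le\frac2{(n'P_Q)^2}.$$
Hence $\mathbf ED^2\le\sum_Q\min(P_Q^2,2/n'^2)$. Each summand is at most $\sqrt2P_Q/n'$, and it is at most $BP_Q/k$ if the density is bounded by $B$. Therefore $\mathbf ED^2\le CD_k^2$, where
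$$D_k^2=\begin{cases}\min(k/n^2,\,1/n)&\text{for an arbitrary distribution},\\ \min(k/n^2,\,1/k)&\text{for a density bounded by }B.\end{cases}$$

Let $0<\delta<1$. By Markov's inequality, $D\le CD_k\delta^{-1/2}$ with probability at least $1-\delta/2$. By Chebyshev's inequality, with probability at least $1-\delta/2$,
$$|U_{rj}-\Theta|\le C\delta^{-1/2}\big(\sqrt{D\Theta/n}+D/n\big)\le\Theta/2+CD/(n\delta).$$
So for some constant $C_0$, with probability at least $1-\delta$,
$$|U_{rj}-\Theta|\le\frac\Theta2+\frac{C_0D_k}{n\delta^2}.\tag{5}$$

Suppose that (5) holds and $U_{rj}\le C_0D_k/(n\delta^2)$. Then $\Theta\le4C_0D_k/(n\delta^2)$. Also $S_{rj}^2\le\Theta\sum_xw_x^{-1}\le C(k+n)\Theta$, and therefore
$$S_{rj}\le\frac{C\tau_j}\delta,\qquad\tau_j=\begin{cases}\max\big(n^{-1/2}2^{jd/4},\ n^{-3/4}2^{jd/2}\big)&\text{for }\mathcal P,\\ n^{-1/2}2^{jd/4}&\text{for }\mathcal P_B.\end{cases}\tag{6}$$

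### 2.3 The general case

Assume $0\le\alpha<d/4$, and define
$$\nu=\begin{cases}3d/(4\alpha+2d)&\text{for }\mathcal P,\\ 2d/(4\alpha+d)&\text{for }\mathcal P_B,\end{cases}\qquad\Delta_n(s)=n^{-1/2}+n^{-\nu(\alpha+s)/d}.\tag{7}$$
In both cases $\nu>1$. Let $J$ be the least integer with $2^{Jd}\ge n^\nu$. This choice gives $\tau_J\asymp2^{-J\alpha}$. Put
$$\delta_j=\frac\gamma{8N\,(1+\min(j,J-j))^2}.$$

**The test rejects MCAR if $U_{rj}>C_0D_k/(n\delta_j^2)$ for some $r\in\mathcal S$ and some $0\le j\le J$.** Here $k$ is the number of cubes for the pair $(r,j)$.

Let $\mathcal E$ be the event that (5) holds with $\delta=\delta_j$ for all these pairs. A union bound gives $\mathbf P(\mathcal E)\ge1-\gamma/2$. Under MCAR every $\Theta$ is zero, so the test accepts on $\mathcal E$.

Now take any law in the model, and suppose that $\mathcal E$ occurs and the test accepts. Then (6) holds at every level.

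Let $\Pi_j$ denote Lagrange interpolation of degree $\ell$ in each variable, on a fixed interior grid rescaled to each cube of level $j$. Call $\varphi$ *$(K,s)$-approximable* if
$$\|\varphi\|_\infty\le K\quad\text{and}\quad\|\varphi-\Pi_j\varphi\|_\infty\le K2^{-js}\quad\text{for all }j\ge0.$$
The operators $\Pi_j$ reproduce polynomials and are uniformly bounded in the supremum norm. By Taylor's theorem, $\varphi$ is $(C\|\varphi\|_s,s)$-approximable for $0\le s\le\ell$.

For an approximable $\varphi$, write
$$\varphi=\sum_{j=0}^J(\Pi_j-\Pi_{j-1})\varphi+(\varphi-\Pi_J\varphi),\qquad\Pi_{-1}=0.$$
The $j$th term lies in the span of the level-$j$ basis. Its coefficients are at most $CK2^{-js}$, by equivalence of norms on a fixed polynomial space. Applying (4) to the remainder, we get
$$|\theta_r(\varphi)|\le CK\Big(\sum_{j=0}^J\frac{2^{-js}\tau_j}{\delta_j}+2^{-Js}V\Big).\tag{8}$$

We first apply (8) to the mechanism itself, with $\varphi=g_r$ and $s=\alpha$. Since $\tau_j\le\tau_J2^{-(J-j)d/4}$ and $\alpha<d/4$, the sum in (8) is at most
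$$C\gamma^{-1}2^{-J\alpha}\tau_J\sum_{i\ge0}(1+i)^22^{-i(d/4-\alpha)}\le C\gamma^{-1}2^{-2J\alpha}.$$
Theorem 1 now yields $V^2\le C\gamma^{-1}2^{-2J\alpha}+C2^{-J\alpha}V$, and hence
$$V\le C\gamma^{-1}2^{-J\alpha}.\tag{9}$$

Next consider any $s>0$. By (6), the sequence $2^{-js}\tau_j$ is geometric or is the maximum of two geometric sequences. Weighted by $(1+\min(j,J-j))^2$, a nonconstant geometric sequence sums to at most a constant times its larger end term. The end terms are at most $C\Delta_n(s)$.

For $\mathcal P$, a constant sequence occurs in two cases.

- If $s=d/2$, it contributes $O(n^{-3/4}\log^3n)=O(n^{-1/2})$.
- If $s=d/4$, it contributes $O(n^{-1/2}\log^3n)$. This is $O(\Delta_n(s))$, because $\alpha<d/4$ implies $\nu(\alpha+d/4)/d<1/2$.

For $\mathcal P_B$ we exclude $s=d/4$. Together with (9), this shows that on $\mathcal E$ acceptance implies
$$|\theta_r(\varphi)|\le C\gamma^{-1}K\,\Delta_n(s)\qquad\text{for all }r\text{ and all }(K,s)\text{-approximable }\varphi.\tag{10}$$

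Take $\varphi=b_r$ and $s=\beta$. By Theorem 1, the complete-case bias is then at most $C_\gamma\Delta_n(\beta)$. Finally, since $\pi_{\mathbf 1}\ge\eta$, Chebyshev's inequality gives $|\bar f-\mathbf E(f\mid R=\mathbf 1)|\le C_\gamma n^{-1/2}$ with probability at least $1-\gamma/2$. This proves the main upper bound.

**Theorem 2.** *Let $0\le\alpha<d/4$ and $\beta>0$. For every $n\ge6$, the test has level $\gamma$ under every MCAR law, and*
$$\sup_{\mathcal P}\ \mathbf P\Big(\text{accept and }|\bar f-\psi|>C_\gamma\big(n^{-1/2}+n^{-\frac{3(\alpha+\beta)}{4\alpha+2d}}\big)\Big)\le\gamma.$$
*The version for $\mathcal P_B$ has level $\gamma$ under every MCAR law with density at most $B$. If $\beta\ne d/4$, it satisfies the same bound over $\mathcal P_B$ with the exponent $2(\alpha+\beta)/(4\alpha+d)$.*

*Remark 2.* The test does not involve $f$, and the pattern regressions are never estimated. By (10), one acceptance bounds the bias of every target whose pattern regressions lie in the Hölder ball.

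### 2.4 Data with a smooth density

For several patterns, the assumption on $b_r$ involves $A^{-1}$, so we give a more familiar sufficient condition. Suppose that $Z$ has a density $p$ bounded away from zero on $[0,1]^m$, and that $\|p\|_\beta$ and $\|f\|_\beta$ are bounded. The estimates below are uniform over coefficients $\pi_r\in[0,1]$ and $\pi_{\mathbf 1}\in[\eta,1]$, which need not sum to one.

Let $T_r$ be the set of coordinates missing in $r$. For a set $T$ of coordinates, put
$$A_T=\pi_{\mathbf 1}\mathrm{Id}+\sum_{r\in\mathcal S:\,T_r\subseteq T}\pi_rE_r,\qquad[\varphi]_T^2=\sup_{z}\mathbf E(\varphi^2\mid Z_{T^c}=z).$$
The operator $A_T$ acts within each section $Z_{T^c}=z$, and it dominates $\eta\,\mathrm{Id}$ there. Jensen's inequality and the bounds on $p$ give $[E_r\varphi]_T\le C[\varphi]_{T\cup T_r}$. Thus, for continuous $\varphi$,
$$\eta[\varphi]_T\le[A_T\varphi]_T\le\|A\varphi\|_\infty+C\sum_{r:\,T_r\not\subseteq T}[\varphi]_{T\cup T_r}.$$
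Descending induction on $|T|$, ending at $T=\emptyset$, gives
$$\|\varphi\|_\infty\le C\|A\varphi\|_\infty.\tag{11}$$
The same argument applies to each $A_T$, and to its restriction to a section on which a coordinate outside $T$ is fixed.

Now let $\|\varphi\|_\beta<\infty$, and let $\partial$ be a partial derivative of order at most $\beta_0=\lceil\beta\rceil-1$. Let $T$ be the set of coordinates that are not differentiated. Each $E_r$ is an integral over $T_r$ against a kernel of bounded $\beta$-norm, and $\partial E_r\varphi=0$ unless $T_r\subseteq T$. By the Leibniz rule,
$$A_T\partial\varphi=\partial(A\varphi)-\big(\text{integrals of lower derivatives of }\varphi\text{ against derivatives of the kernels}\big).$$
Induction on the order, using (11), bounds all these derivatives by $C\|A\varphi\|_\beta$.

For a derivative of order $\beta_0$, subtract this identity at two values $y,y'$ of one coordinate $u$. The terms with $u\in T_r$ cancel. What remains says that $A_{T\setminus\{u\}}$, on the section $z^{(u)}=y$, maps the increment of $\partial\varphi$ to a function bounded by $C\|A\varphi\|_\beta|y-y'|^{\beta-\beta_0}$. Applying (11) on that section, we obtain $\|\varphi\|_\beta\le C\|A\varphi\|_\beta$.

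This bound holds along the whole segment from $\pi_{\mathbf 1}\mathrm{Id}$ to $A$. By the method of continuity [12, Theorem 5.2], if bounded operators on a Banach space are uniformly bounded below along a segment and one endpoint is onto, then so is the other. Hence $\|A^{-1}f\|_\beta\le C$, which gives the following.

**Theorem 3.** *Suppose that $\|f\|_\beta$, $\|p\|_\beta$ and $\|1/p\|_\infty$ are bounded by a fixed constant, and that $\pi_{\mathbf 1}\ge\eta$. Then $\|b_r\|_\beta\le C$ for all $r$. In particular, if $\beta>d/4$, the bounded-density test with $\alpha=0$ certifies $\bar f$ to within $C_\gamma n^{-1/2}$, for all such laws and all measurable MAR mechanisms.*

## 3 A note on efficiency under univariate nonresponse

Theorem 2 pays for its guarantee with a constant factor. We now remove that factor asymptotically when $\mathcal S=\{r\}$. This also covers the layout of [1] with missingness driven by the complete columns, since the other entries of incomplete rows can then be ignored.

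Write $X=Z_r$, $Y=f(Z)$, $I=1\{R=\mathbf 1\}$ and $b=\mathbf E(Y\mid X)$. The semiparametric variance bound at an MCAR law is [14, 20]
$$\sigma_*^2=\mathbf{Var}\,b(X)+\mathbf E\,\mathbf{Var}(Y\mid X)/\pi_{\mathbf 1}.$$
Assume $\alpha<d/4$ and $\alpha+3\beta>d$. Choose $0<\kappa<1$ so that $\beta'=(1-\kappa)\beta$ still satisfies $\alpha+3\beta'>d$.

Set aside $\lfloor\sqrt n\rfloor$ pilot rows, leaving $n_1$ rows. Let $l$ be the finest level at which every dyadic cube contains at least $n^{1/4}$ complete pilot rows. Let $\tilde b$ be the mean of their outcomes on each cube. Conditioning on the pilot values of $(X,I)$, Hoeffding's inequality and a union bound give
$$\|\tilde b-b\|_\infty\le e_0:=C2^{-l\min(\beta,1)}+n^{-1/9}$$
with probability tending to one uniformly over $\mathcal P$.

From a countable uniformly dense subset of $\{\|\cdot\|_\beta\le L\}$, choose $\hat b$ within $2e_0$ of $\tilde b$, and put $e=3e_0$. If $l$ or $\hat b$ does not exist, put $\hat b=0$ and $e=L$. Then $\|\hat b-b\|_\infty\le e$ with probability tending to one uniformly. At a fixed law under which every dyadic cube has positive probability, $e\to0$ in probability.

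Condition on a pilot sample with $\|\hat b-b\|_\infty\le e$. On the remaining rows compute
$$\hat\psi=\frac1{n_1}\sum\hat b(X_i)+\frac{\sum I_i(Y_i-\hat b(X_i))}{\sum I_i},$$
with $0/0=0$. This estimates
$$\psi'=\mathbf E\hat b+\mathbf E(Y-\hat b\mid I=1)=\psi-\theta_r(b-\hat b)/\pi_{\mathbf 1}.$$
Since $\min(e,2^{-j\beta})\le e^\kappa2^{-j\beta'}$, the function $b-\hat b$ is $(Ce^\kappa,\beta')$-approximable. Run the test on the remaining rows at level $\hat\gamma=\min(\gamma/2,e^{\kappa/2})$. By (10), for a suitable constant $C_1$,
$$\mathbf P\Big(\text{accept and }|\psi'-\psi|>\frac{C_1e^\kappa}{\hat\gamma\sqrt{n_1}}\Big)\le\hat\gamma.\tag{12}$$

Up to a uniform $O_P(1/n)$ remainder, $\hat\psi-\psi'$ is the average of the bounded centered variables
$$\hat b(X)-\mathbf E\hat b+\frac I{\pi_{\mathbf 1}}\Big(Y-\hat b(X)-\mathbf E(Y-\hat b\mid I=1)\Big).$$
Let $\sigma^2$ be their variance and $\hat\sigma^2$ its plug-in estimate. Then $\hat\sigma-\sigma=O_P(n^{-1/4})$ uniformly. We report $[-1,1]$ if the test rejects, and otherwise
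$$\hat\psi\pm\frac1{\sqrt{n_1}}\Big(z_{1-(\gamma-\hat\gamma)/2}\,(\hat\sigma+n^{-1/8})+\frac{C_1e^\kappa}{\hat\gamma}\Big),\tag{13}$$
where $z_t$ is the standard normal quantile.

The first part of this half-length fails to cover $|\hat\psi-\psi'|$ with probability at most $\gamma-\hat\gamma+o(1)$, uniformly. For $\sigma\ge n^{-1/4}$ this follows from the Berry–Esseen bound, whose error is at most $C/(\sigma\sqrt n)$. For smaller $\sigma$ it follows from Chebyshev's inequality and the term $n^{-1/8}$. With (12), the total error probability is at most $\gamma+o(1)$.

At a fixed MCAR law with $e\to0$, we have $\hat\gamma\to0$, so the test accepts with probability tending to one. Also $e^\kappa/\hat\gamma\to0$ and $\hat\sigma\to\sigma_*$. We arrive at the following.

**Theorem 4.** *Suppose that there is one incomplete pattern, $0\le\alpha<d/4$ and $\alpha+3\beta>d$. The interval above has coverage at least $1-\gamma-o(1)$, uniformly over $\mathcal P$. At every MCAR law in $\mathcal P$ under which $X$ charges every dyadic cube, $\sqrt n$ times its length converges in probability to $2z_{1-\gamma/2}\sigma_*$.*

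## 4 Optimality

We now show that no test and estimator can improve the order in Theorem 2. Fix a pattern $r\in\mathcal S$ that shows $d$ variables, and label the variables so that $Z^{(m)}$ is missing in it. Put $X=Z_r$ and $Y=f(Z)=2Z^{(m)}-1$. Only the patterns $r$ and $\mathbf 1$ will be used, and $I=1\{R=\mathbf 1\}$. Any further variables are independent and uniform, and carry no information.

### 4.1 The least favorable laws

The dependence is placed in many cubes of small probability. It shows only when two rows fall in the same cube, and we mask such coincidences with a few heavy cubes.

Fix $\nu>1$, which for now is arbitrary. Divide $[0,1]^d$ into $k\asymp n^\nu$ equal cubes, and put $\lambda=4n/k$, so that $\lambda\le1/2$ for large $n$. Fix an integer $M\ge2$ with $k\lambda^{M+1}\to0$.

Take distinct points $u_1,\dots,u_M\in[1,2]$. Solve the Vandermonde system $\sum_iy_iu_i^l=1\{l=1\}$, $1\le l\le M$. Put $q_i=|y_i|/\sum_j|y_j|$, and let $c_i\in\{-1,1\}$ be the sign of $y_i$. Then
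$$\sum_iq_ic_iu_i>0,\qquad\sum_iq_ic_iu_i^l=0\quad(2\le l\le M).\tag{14}$$

Each cube $Q$ independently receives a triple $(\lambda_Q,c_Q,\zeta_Q)$. With probability $\omega$ it is $(\lambda_*,0,0)$. Otherwise it is $(\lambda u_i,c_i,\zeta)$, where $i$ has law $(q_i)$ and $\zeta$ is an independent fair sign. We use two choices:
$$\text{(I)}\quad\omega=\lambda,\ \lambda_*=1;\qquad\qquad\text{(II)}\quad\omega=1/2,\ \lambda_*=\lambda.$$
In both, $\Lambda=\sum_Q\lambda_Q\ge4n$.

Let $G$ be a nonzero smooth function with compact support in $(0,1)^d$ and $|G|\le1$, which is odd under $x_1\mapsto1-x_1$. Let $G_Q$ be its rescaling to $Q$. For a small $\varepsilon\le1/2$, put
$$a=\varepsilon k^{-\alpha/d},\qquad\sigma=\varepsilon k^{-\beta/d}.$$
Given the triples and $t\in\{-a,0,a\}$, define the law $P_t$ as follows. The variable $X$ falls in $Q$ with probability $\lambda_Q/\Lambda$ and is uniform there. Given $X\in Q$, the variables $I$ and $Y$ are independent, and $Y$ has density $(1+y\mu)/2$ on $[-1,1]$, where
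$$\mathbf P(I=1\mid X)=\frac{1+tc_Q\zeta_QG_Q}2,\qquad\mu=\frac{\sigma\zeta_QG_Q}{1+tc_Q\zeta_QG_Q}.$$

Here $b_r=\mu/3$. The perturbations vanish near the boundaries of the cubes, so $\|g_r-1/2\|_\alpha\le C\varepsilon$ and $\|b_r\|_\beta\le C\varepsilon$. Thus $P_t\in\mathcal P$ for small $\varepsilon$. Under (II) the density of $Z$ is at most $4$, so $P_t\in\mathcal P_B$. Every $P_0$ is MCAR.

Since $G$ is odd, we have $\mathbf E(Y\mid I=1)=0$ and
$$\psi(P_t)=-\frac{\sigma t}3\int\frac{G^2}{1-t^2G^2}\,dx\cdot\frac{\sum_Q\lambda_Qc_Q}\Lambda.$$
By (14), $\sum\lambda_Qc_Q$ has mean at least $cn$, and its variance is at most $64n^2/k$. Also $\Lambda\le16n$ with probability tending to one. Hence $\psi(P_0)=0$ always, and with probability tending to one
$$-\psi(P_a)=\psi(P_{-a})\ge c\,\varepsilon^2k^{-(\alpha+\beta)/d}.\tag{15}$$

### 4.2 Comparison of the mixtures

Let $\mathbb P_t$ be the law of $n$ observed rows, averaged over the triples. Replace $n$ by a Poisson sample size with mean $\Lambda$. This is at least $n$ with probability tending to one, and the first $n$ rows then form a sample from $P_t$. So it suffices to bound total variation distances in the Poisson experiment, at a cost of $o(1)$.

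In that experiment the cubes are IID after rescaling. Take as reference the law of $(X,I,IY)$ with $X$ uniform on the cube, $I$ fair and $Y$ uniform, all independent. A row in a cube with triple $(\lambda u_i,c_i,\zeta)$ has density
$$1+\zeta G(X)\big(tc_i(2I-1)+\sigma IY\big).$$
For $l$ rows put
$$\Phi_l(t)=\mathbf E_\zeta\prod_{j=1}^l\Big(1+\zeta G(X_j)\big(t(2I_j-1)+\sigma I_jY_j\big)\Big).$$
Then $\Phi_0=\Phi_1=1$. For $|t|\le1/2$ we have $0\le\Phi_l\le2^l$ and $|\Phi_l''|\le l^22^l$. The number $l$ of rows in a cube and their values have joint density
$$F_t=\frac1{l!}\Big(\omega e^{-\lambda_*}\lambda_*^l+(1-\omega)\sum_iq_ie^{-\lambda u_i}(\lambda u_i)^l\,\Phi_l(c_it)\Big).$$
We treat its odd and even parts in $t$ separately.

For the odd part,
$$F_a-F_{-a}=\frac{1-\omega}{l!}\big(\Phi_l(a)-\Phi_l(-a)\big)\sum_iq_ic_ie^{-\lambda u_i}(\lambda u_i)^l.$$
This vanishes for $l\le1$. For $l\ge2$, expand the exponential. By (14), all powers of $\lambda$ up to the $M$th cancel, so the last sum is at most $e(2\lambda)^{M+1}$ in absolute value. Hence $\|F_a-F_{-a}\|_{L^1}\le C\lambda^{M+1}$. Summing over the cubes gives
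$$\mathrm{TV}(\mathbb P_a,\mathbb P_{-a})\to0.\tag{16}$$

For the even part, let $\bar F=(F_a+F_{-a})/2$. The preceding bound also gives $\mathrm{TV}(F_a^{\otimes k},\bar F^{\otimes k})\to0$. We have $\bar F=F_0$ for $l\le1$, while for $l\ge2$,
$$|\bar F-F_0|\le\frac{(4\lambda)^l\,l^2a^2}{l!},\qquad F_0\ge\frac{\omega\lambda_*^l}{e\,l!}.$$
Since $\lambda^2\le\lambda_*$, it follows that
$$\chi^2(\bar F,F_0)\le\frac{ea^4}\omega\sum_{l\ge2}\frac{l^4}{l!}\Big(\frac{16\lambda^2}{\lambda_*}\Big)^l\le\frac{Ca^4\lambda^4}{\omega\lambda_*^2}.$$
Taking the product over the cubes, we obtain
$$\mathrm{TV}(\mathbb P_a,\mathbb P_0)\le\tfrac12\sqrt{e^{CH}-1}+o(1),\qquad H=\begin{cases}\varepsilon^4n^3k^{-2-4\alpha/d}&\text{under (I)},\\ \varepsilon^4n^2k^{-1-4\alpha/d}&\text{under (II)}.\end{cases}\tag{17}$$

Suppose now that (3) holds with $2\rho$ smaller than the bound in (15). The event that the test accepts and $|\hat\psi|\le\rho$ has probability at least $1-2\gamma$ under $\mathbb P_0$, and at most $\gamma+o(1)$ under $\mathbb P_a$. This is impossible if the upper limit of (17) is below $1-3\gamma$. We draw four consequences.

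First, let $\alpha<d/4$ and take $\nu$ from (7), with (I) for $\mathcal P$ and (II) for $\mathcal P_B$. Then $H\le C\varepsilon^4$. For small $\varepsilon$ we get $\rho_n\ge cn^{-\nu(\alpha+\beta)/d}$. The bound $\rho_n\ge cn^{-1/2}$ follows by the same testing argument from two MCAR laws with uniform $X$, fair $I$, and $\mu\equiv0$ or $\mu\equiv\varepsilon n^{-1/2}$.

Second, if $\alpha\ge d/4$, then $H\to0$ under (II) for every $\nu>1$. The same bound on $\rho_n$ then holds with $\nu$ arbitrarily close to one.

Third, if the test always accepts, an estimator with $\rho$ below the bound in (15) distinguishes $\mathbb P_a$ from $\mathbb P_{-a}$ by its sign. This contradicts (16), for every $\alpha$ and every $\nu>1$.

Fourth, let $\alpha<d/4$ and $\alpha+3\beta<d$. Use (I) with $\nu$ slightly above $3d/(4\alpha+2d)$, so that $\nu(\alpha+\beta)/d<1/2$. Then $H\to0$, and a level-$\gamma$ test accepts under $\mathbb P_a$ with probability at least $1-\gamma-o(1)$. The same is therefore true under some $P_a$ satisfying (15), and its complete-case bias is $-\psi(P_a)$.

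Together with Theorem 2, these observations prove the main result.

**Theorem 5.** *Let $f(Z)=2Z^{(m)}-1$, where $Z^{(m)}$ is missing in a pattern of $\mathcal S$ that shows $d$ variables. Let $\beta>0$ and $0<\gamma<1/3$. The following hold as $n\to\infty$.*

*(i) If $0\le\alpha<d/4$, then*
$$\rho_n(\mathcal P)\asymp n^{-1/2}+n^{-\frac{3(\alpha+\beta)}{4\alpha+2d}}.$$
*In this range, root-$n$ accuracy is certifiable if and only if $\alpha+3\beta\ge d$. If also $\beta\ne d/4$, then*
$$\rho_n(\mathcal P_B)\asymp n^{-1/2}+n^{-\frac{2(\alpha+\beta)}{4\alpha+d}}.$$

*(ii) For all $\alpha\ge0$ and $\delta>0$, in both models, $\rho_n^0\ge n^{-(\alpha+\beta)/d-\delta}$ for large $n$. If $\alpha\ge d/4$, the same lower bound holds for $\rho_n$.*

*(iii) Let $0\le\alpha<d/4$ and $\alpha+3\beta<d$. For any sequence of tests with level $\gamma$ on the MCAR laws of $\mathcal P$, there are laws in $\mathcal P$ that are accepted with probability at least $1-\gamma-o(1)$, while $\sqrt n$ times the complete-case bias tends to infinity.*

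In case (iii), the usual complete-case interval has coverage tending to zero, even conditionally on acceptance.

## 5 Concluding remarks

We determined what a passed MCAR test can guarantee in the model $\mathcal P$ when $\alpha<d/4$. Testing covariances and then using the complete cases is rate optimal, for arbitrary patterns and without a complete column. When the mechanism is merely measurable, the exponent $\beta/d$ that limits estimation improves to $3\beta/(2d)$. The smoothness needed for root-$n$ accuracy falls from at least $d/2$ to exactly $d/3$. The test achieves this with many more cubes than rows, which is possible because the $U$-statistic omits the diagonal terms.

The guarantee assumes MAR and known smoothness bounds, and the constants in Theorem 2 are conservative. The lower bounds use a single incomplete pattern, so they leave open whether requiring further patterns to occur can improve the rate. For $\alpha\ge d/4\ge\beta$ we have not matched the lower bound. Efficiency with several incomplete patterns also remains open.
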